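# Inapproximability of Graphic TSP on Power Law Graphs near the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Graphic TSP on connected power law graphs with a fixed rational exponent $1<\beta<\beta^*$, where $\beta^*\approx2.4787$ is the connectivity threshold. The approximation ratio of Gast, Hauptmann and Karpinski tends to about $1.175$ as $\beta\to\beta^*$. We show that, for $\beta$ sufficiently close to $\beta^*$, the ratio $1+0.21(\beta^*-\beta)$ is NP-hard to achieve, while $1+0.75(\beta^*-\beta)$ is achievable in polynomial time. Both bounds come from results on the cyclomatic number $\mu=|E|-|V|+1$. It is NP-hard to approximate Graphic TSP with additive error $0.287\mu$, even on subcubic graphs, and additive error $\mu$ is achievable on all connected graphs. We also show that, unless P = NP, the best possible ratio is $1+\Theta(\beta^*-\beta)$ throughout $1<\beta<\beta^*$.

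## 1 Introduction

The *Traveling Salesman Problem* (TSP) asks for a shortest round trip through a finite set of points with given distances. In *Graphic TSP* the distances are those of a connected unweighted graph. For this case, Christofides' ratio $3/2$ [Chr76] was lowered to $7/5$ by Sebő and Vygen [SV14], and recently to $89/64$ by Gupta, Sohrabi and Tunçel [GST26]. Wigal and Yoo [WY26] obtain $17/13$ on subcubic graphs.

The known hardness results are far from these ratios. Karpinski and Schmied [KS15] give $535/534$ in general and $685/684$ for subcubic graphs. The first bound is inherited from the $(1,2)$-TSP, where it has since been raised to $2639/2634$ [LSZ26].

In a *power law graph* (PLG) with exponent $\beta$, the frequency of degree $i$ decays like $i^{-\beta}$. Large PLGs have enough edges to be connected only up to the root $\beta^*\approx2.4787$ of $\zeta(\beta-1)=2\zeta(\beta)$, where $\zeta$ is the Riemann zeta function. For $1<\beta<\beta^*$, Gast, Hauptmann and Karpinski [GHK15] obtained the ratio
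$$\frac12+\frac{\zeta(\beta)}{\max\{2,\zeta(\beta)+1/2\}}$$
for Graphic TSP on connected PLGs. Their lower bounds concern only the $(1,2)$-TSP, so they leave open how far this ratio can be improved.

**Our Results.** Throughout, $\beta$ is a fixed rational number. Let $\rho(\beta)$ be the infimum of the ratios achievable in polynomial time for Graphic TSP on connected PLGs of exponent $\beta$. For $\beta>2$ put
$$\delta(\beta)=\frac{\zeta(\beta-1)-2\zeta(\beta)}{2\zeta(\beta)+2}.$$
Let $h$ be the binary entropy function, let $p_0<1/2$ satisfy $h(p_0)=2/3$, and put
$$\gamma=2p_0(1-p_0)=0.2873\ldots$$
We prove that, if P ≠ NP, then
$$1+(\gamma-o(1))\,\delta(\beta)\;\le\;\rho(\beta)\;\le\;1+\delta(\beta)\qquad\text{as }\beta\uparrow\beta^*$$
(Theorems 4 and 12). Near the threshold, $\rho(\beta)-1$ is thus determined within a factor of $3.5$. Numerically, $\delta(\beta)\sim0.743\ldots\cdot(\beta^*-\beta)$. The upper bound holds for all $2<\beta<\beta^*$. At $\beta=2.4$ it is below $1.072$, compared with $1.191\ldots$ in [GHK15].

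The main ingredient is a hardness result in terms of the cyclomatic number $\mu=|E|-|V|+1$. For every $\varepsilon>0$ it is NP-hard to decide whether a connected subcubic graph on $n$ vertices has a tour of length at most $n+\varepsilon\mu$, or only tours of length at least $n+(\gamma-\varepsilon)\mu$ (Theorem 9). Used as a black box, the bound $685/684$ excludes only additive errors below $\mu/342$. The constant $\gamma$ cannot be raised above $1$ unless P = NP, because we give an algorithm with additive error $\mu$ (Theorem 3).

The lower bound involving $\gamma$ is asymptotic in $\beta$. For each individual $1<\beta<\beta^*$ we prove explicit lower bounds with much smaller constants (Theorem 13). They imply $\rho(\beta)=1+\Theta(\beta^*-\beta)$ on the whole range, unless P = NP. All our lower bounds hold for simple graphs, and the upper bounds allow loops and parallel edges.

**Organization of the Paper.** Section 2 explains the ideas and Section 3 fixes notation. Section 4 contains the algorithm. Section 5 proves the additive lower bound and transfers it to power law graphs.

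## 2 The Method

Near $\beta^*$, a connected PLG has a small cyclomatic number but still has many vertices of degree 2. A reduction can therefore subdivide edges almost for free, and it only has to economize on independent cycles.

Subdividing an edge forces tours to use it, a device also used by Lampis [Lam14]. With very long forced edges, the parity conditions on a tour become hard constraints. We use them to make each gadget carry a word of the *cycle code* of a cubic graph. This code has rate close to $1/3$, and Chan's theorem [Cha16] applies to it.

Occurrences of the same variable are compared along an expander, as in [PY91]. Each comparison is a long ladder, similar to the exclusive-or gadget of [GJT76], which falls apart into many short cycles when the two values differ. An entropy estimate in the style of the rate-distortion bound shows that, on a no-instance, at least about a $\gamma$ fraction of the ladders fall apart.

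For the algorithm, we remove small cuts and then optimize the tour length by weighted matching, ignoring one term that is at most $\mu$.

## 3 Preliminaries

**Definition 3.1** ([ACL01]). A multigraph is an *$(\alpha,\beta)$-PLG* if it has exactly $y_i=\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$ for $1\le i\le\Delta=\lfloor e^{\alpha/\beta}\rfloor$, and no other vertices.

Write $A=e^\alpha$. For fixed $\beta>1$ and $A\to\infty$, the number of vertices is $n=(\zeta(\beta)+o(1))A$, and $\Delta=o(A)$. Every connected $(\alpha,\beta)$-PLG has cyclomatic number $\mu_\alpha=1+\frac12\sum_i(i-2)y_i$, and
$$\mu_\alpha/A\;\to\;\kappa(\beta):=\tfrac12\sum_{i\ge1}(i-2)\,i^{-\beta}.$$
For $\beta\le2$ we have $\kappa(\beta)=\infty$. For $\beta>2$ we have $\kappa(\beta)=\frac12\zeta(\beta-1)-\zeta(\beta)$, so $\delta(\beta)=\kappa(\beta)/(\zeta(\beta)+1)$. On $(2,\infty)$ the derivative of $\kappa$ is negative, and $\kappa(\beta^*)=0$.

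Call $\alpha$ *admissible* if $\sum_i iy_i$ is even.

**Lemma 1.** *Fix a rational $\beta>1$. Given an integer $A_0$, one can compute in time polynomial in $A_0$ the sequence $(y_i)$ of an admissible $\alpha$ with $e^\alpha=(1+o(1))A_0$.*

*Proof.* Write $\beta=a/b$, and let $q=(1+o(1))A_0$ be the least prime above $A_0$. For $i\ge2$ the number $q/i^\beta$ is not an integer. Indeed, $q^b=t^bi^a$ would imply $q\mid i$, which contradicts $a>b$. Hence the sequences for $A=q$ and for $A$ slightly below $q$ differ only in $y_1$, and they differ there by one. One of them has even degree sum. Both can be computed in integer arithmetic. ∎

A *tour* is a closed walk through all vertices, and $\operatorname{opt}(G)$ is the least length of a tour. An edge set $F$ is *even* if all degrees $d_F(v)$ are even. If $(V,F)$ has $c(F)$ components, its *nullity* is $\nu(F)=|F|-n+c(F)$. This is the dimension over $\mathbb F_2$ of the space of even subsets of $F$. The following description of tours is well known (cf. [DKM17, GST26]).

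**Lemma 2.** *Let $G$ be connected with $n$ vertices. Every even set $F$ yields, in polynomial time, a tour of length*
$$2(n-1)-\bigl(|F|-2\nu(F)\bigr),$$
*and $\operatorname{opt}(G)$ is the minimum of these lengths. If $G$ is subcubic, then $F$ consists of $\nu(F)$ disjoint cycles and the length equals $n-2+u(F)+2\nu(F)$, where $u(F)$ is the number of vertices not covered by $F$.*

*Proof.* Joining the components of $(V,F)$ by doubled edges gives a tour of length $|F|+2(c(F)-1)$, which is the stated value. Conversely, the edges that a tour uses an odd number of times form an even set $F$, and the tour uses at least $c(F)-1$ other edges at least twice. In the subcubic case $|F|=n-u(F)$. ∎

Every tour crosses every bridge at least twice. A connected PLG with at least two non-leaves therefore satisfies
$$\operatorname{opt}(G)\ge2y_1+(n-y_1)=n+y_1.\tag{1}$$

## 4 Upper Bounds

Wigal and Yoo [WY26] use matching gadgets to obtain additive guarantees on subcubic graphs. Their error is at most $\frac45\mu$ for 2-connected graphs in which every cycle has at least five vertices of degree 3. It is about $\mu$ for graphs made of long ladders. We use the same basic approach to obtain error $\mu$ for arbitrary degrees.

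Let $K=(V,E)$ be a connected multigraph with rational edge weights $w$ of any sign. We want an even set $F$ for which
$$\operatorname{val}(F)=w(F)-2\nu(F)$$
is within $\mu(K)$ of the maximum. By Lemma 2, Graphic TSP is the case $w\equiv1$.

**Removing Small Cuts.** Write $\partial S$ for the set of edges leaving $S\subseteq V$. An even set meets every cut $\partial S$ in an even number of edges. We apply the following rules as long as possible.

1. Delete a loop $e$. It is added to the final solution if $w(e)>2$.
2. If $\{e\}$ is a cut, contract $e$. If $\{e,f\}$ is a cut, contract $e$ and add $w(e)$ to $w(f)$.
3. If $K[S]$ is a cycle of length 2 or 3 and $|\partial S|=3$, shrink $S$ to one vertex and adjust the weights on $\partial S$ as described below.

In Rule 2, the map $F\mapsto F\setminus\{e\}$ is an isomorphism between the spaces of even sets. It preserves weights and preserves inclusion in both directions, so it preserves $\operatorname{val}$.

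For Rule 3, let $F$ be even, and put $I=F\cap E(K[S])$ and $P=F\cap\partial S$. Then $|P|\in\{0,2\}$. An even subset of $F\setminus I$ in $K/S$ contains none or all of $P$. It extends to an even subset of $F$ by adding nothing or $I$, respectively. So the projection between these two spaces is onto, and its kernel consists of the even subsets of $I$. Hence
$$\nu_K(F)=\nu_{K/S}(F\setminus I)+\nu_K(I).$$

For each of the four possible sets $P$, let $g(P)$ be the maximum of $w(I)-2\nu(I)$ over those $I\subseteq E(K[S])$ for which $I\cup P$ has even degrees on $S$. The three equations $a_e+a_f=g(\{e,f\})-g(\emptyset)$, one for each pair in $\partial S$, have a unique solution. We add $a_e$ to $w(e)$ for each $e\in\partial S$.

Under each rule, a solution of the smaller instance lifts to a solution with the same additive error. No rule increases $\mu$. Each rule removes an edge and lengthens the weights by $O(1)$ bits, so the process takes polynomial time.

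**The Matching Step.** Suppose that no rule applies. If $K$ has at most four edges, we solve the instance directly. Otherwise $K$ is loopless and 3-edge-connected.

We claim that the vertex set $S$ of any cycle satisfies $\sum_{v\in S}(d(v)-2)\ge4$. Suppose that the sum is at most 3. Then $|S|\le3$, and $S\ne V$ because $K$ has more than four edges. Thus
$$3\le|\partial S|=\sum_{v\in S}(d(v)-2)-2\bigl(|E(K[S])|-|S|\bigr)\le3,$$
and Rule 3 applies, a contradiction.

Since $\sum_{v\in V}(d(v)-2)=2\mu-2$, an even set $F$ has $t(F)\le\mu/2$ components that contain an edge. Computing the nullity of each component gives
$$\operatorname{val}(F)=\psi(F)-2t(F),\qquad\psi(F):=w(F)-\sum_v\max\{d_F(v)-2,0\}.$$
A maximizer of $\psi$ therefore has additive error at most $\mu$.

To find one, build an auxiliary graph with a node for each half-edge of $K$.

- Join the two halves of each edge $e$ at cost $w(e)$.
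- At each vertex $v$, join every two half-edges at cost 2.
- At each vertex $v$, add two further nodes, joined at cost 0 to each other and to all half-edges at $v$.

Given a perfect matching, let $F$ be the set of edges whose halves are not matched to each other. The sets $F$ arising in this way are exactly the even sets. The cheapest matching for a given $F$ costs $w(E)-\psi(F)$. A minimum cost perfect matching thus maximizes $\psi$, which proves the following.

**Theorem 3.** *For every connected multigraph $G$, a tour of length at most $\operatorname{opt}(G)+\mu(G)$ can be found in polynomial time.*

By (1), the ratio on a connected PLG is at most $1+\mu_\alpha/(n+y_1)=1+\delta(\beta)+o(1)$. Instances of bounded size can be solved exactly.

**Theorem 4.** *For $2<\beta<\beta^*$ and every $\varepsilon>0$, Graphic TSP on connected $(\alpha,\beta)$-PLGs can be approximated within $1+\delta(\beta)+\varepsilon$ in polynomial time.*

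## 5 Lower Bounds

The reductions in [KS15, GHK15] start from linear equations with three occurrences per variable, and most of their vertices serve to keep the occurrences consistent. We start from constraints of large arity instead. Almost all the cyclomatic number of our instances lies in ladders, the subgraphs that also obstruct the matching gadgets of [WY26].

### 5.1 An Additive Lower Bound for Subcubic Graphs

**Definition 5.1** (Max-$\mathcal C$). Let $\mathcal C\subseteq\mathbb F_2^k$. An instance is a list of constraints $(x_{v_1}+b_1,\dots,x_{v_k}+b_k)\in\mathcal C$, each with its own constants $b_i\in\mathbb F_2$ and its own $k$ distinct variables. Constraints may be repeated. The *value* of the instance is the largest fraction of constraints that one assignment satisfies.

**Theorem 5** (Chan [Cha16]). *Let $k\ge3$, and let $\mathcal C$ be a proper linear subspace of $\mathbb F_2^k$ whose projection to any two coordinates is onto. For every sufficiently small $\eta>0$, it is NP-hard to distinguish instances of Max-$\mathcal C$ of value at least $1-\eta$ from instances of value at most $|\mathcal C|/2^k+\eta$.*

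**The Cycle Code.** Let $\Gamma$ be a simple 3-edge-connected cubic graph with $k$ edges, for example a large prism. Let $\mathcal C\subseteq\mathbb F_2^{E(\Gamma)}$ be its space of even sets, which has dimension $k/3+1$. The dual of $\mathcal C$ is the cut space, which has no word of weight 1 or 2. So Theorem 5 applies.

We take $\eta\le|\mathcal C|/2^k$. A yes-instance then has value at least $1-\eta$, and a no-instance has value at most $2^{2-2k/3}$.

Consider an instance with $s$ constraints. An *occurrence* is a pair $o=(j,e)$ of a constraint $j$ and an edge $e$ of $\Gamma$. It has a variable $v(o)$ and a constant $b_o$. Let $N_v\ge1$ be the number of occurrences of the variable $v$.

A *labeling* gives each occurrence a bit $\sigma_o$, in such a way that $(\sigma_{j,e})_e\in\mathcal C$ for every $j$. The occurrence $o$ then *proposes* the value $\sigma_o+b_o$ for $v(o)$. Let $p_v$ be the fraction of the occurrences of $v$ that propose 1.

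The power series of the entropy function around $1/2$ gives $h(p)=\varphi(2p(1-p))$, where
$$\varphi(q)=1-\frac1{\ln2}\sum_{i\ge1}\frac{(1-2q)^i}{2i(2i-1)}.$$
Thus $\varphi$ is an increasing concave bijection from $[0,1/2]$ to $[0,1]$, and $\gamma=\varphi^{-1}(2/3)$.

**Lemma 6.** *Every labeling of a no-instance satisfies*
$$\sum_v\frac{N_v}{ks}\,2p_v(1-p_v)\;\ge\;\varphi^{-1}\Bigl(\frac23-\frac2k\Bigr).$$

*Proof.* Set each variable $v$ to 1 with probability $p_v$, independently. Let $\pi_o>0$ be the probability that $v(o)$ receives the value proposed by $o$. A constraint is satisfied if all its variables receive the values that it proposes. These variables are distinct, so the inequality of arithmetic and geometric means gives
$$2^{2-2k/3}\;\ge\;\frac1s\sum_j\prod_e\pi_{j,e}\;\ge\;\Bigl(\prod_o\pi_o\Bigr)^{1/s}=2^{-\frac1s\sum_vN_vh(p_v)}.$$
Hence $\sum_v\frac{N_v}{ks}h(p_v)\ge\frac23-\frac2k$. The weights $N_v/(ks)$ sum to one, and Jensen's inequality for $\varphi$ completes the proof. ∎

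**Consistency Tests.** We use expanders in the following standard form. For every $\lambda>0$ there is an integer $D$ such that, for every $N\ge1$, one can construct in time polynomial in $N$ a symmetric nonnegative integer $N\times N$ matrix with row sums $D$ whose eigenvalues on the space orthogonal to the constants are at most $\lambda D$. Such matrices are obtained from the expanders in [Din07] by adding loops and taking a power.

For each variable $v$, take such a matrix $M_v$, indexed by the occurrences of $v$. For each ordered pair $(o,o')$ of these occurrences, including $o=o'$, create $M_v(o,o')$ *tests* with ends $o$ and $o'$. There are $\Lambda=Dks$ tests in total, and every occurrence appears $2D$ times as an end.

A test *fails* under a labeling if its ends propose different values. If $f$ is the 0/1 vector of proposals for $v$, then the number of failing tests at $v$ is
$$2f^{\mathsf T}(D\cdot\mathrm{Id}-M_v)f\;\ge\;(1-\lambda)DN_v\cdot2p_v(1-p_v).$$
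Together with Lemma 6, this shows that every labeling of a no-instance has at least
$$\gamma'\Lambda\ \text{ failing tests},\qquad\text{where }\gamma'=(1-\lambda)\,\varphi^{-1}\Bigl(\frac23-\frac2k\Bigr).\tag{2}$$

**Reduction from Max-$\mathcal C$ to Subcubic Graphic TSP.** Fix an integer $T\ge2$ and put $L=8DkT$. We build a graph $H$ in four steps.

1. Take a copy $\Gamma_j$ of $\Gamma$ for each constraint $j$. Replace each edge $e$ of $\Gamma_j$ by a path with $4DT$ interior vertices, called the *wire* of the occurrence $(j,e)$.
2. Divide the interior of each wire into $2D$ consecutive *rails* of $2T$ vertices. Give each end of each test its own rail on the wire of that end.
3. Consider a test $(o,o')$ with rails $r_1,\dots,r_{2T}$ and $r'_1,\dots,r'_{2T}$. Let $\tau\in\{0,1\}$ be congruent to $b_o+b_{o'}+1$ modulo 2. For $1\le i\le2T$, join $r_i$ to $r'_{i+\tau}$ by a path with $L$ interior vertices, called *rung $i$*. Here $r'_{2T+1}$ means $r'_1$, and a rung that uses this convention is *wrapping*. The two rails and the rungs form the *ladder* of the test.
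4. If the graph is disconnected, link its components in a chain by bridges whose ends are distinct vertices of degree 2.

The graph $H$ is simple and connected, and all its degrees are 2 or 3. No even set contains a bridge, so Step 4 does not affect the even sets.

Before Step 4 there are $4T\Lambda+2ks/3$ vertices of degree 3, there are $2T\Lambda L$ vertices of degree 2, and there are at most $s$ components. Hence the cyclomatic number $\mu$ and the order $n_H$ of $H$ satisfy
$$2T\Lambda\le\mu\le(2T+1)\Lambda,\qquad n_H\le(L+2)\mu.\tag{3}$$

There are exactly two sets of edges of a wire that cover each interior vertex once. One contains both end edges of the wire, and we call it *state 1*. The other contains neither, and we call it *state 0*. Rails have an even number of vertices, so a rail edge $r_ir_{i+1}$ belongs to state $\sigma$ exactly when $i\not\equiv\sigma\pmod2$.

Suppose that the wires of a test $(o,o')$ are in states $\sigma_o$ and $\sigma_{o'}$. The test fails exactly when $\sigma_o+\sigma_{o'}\equiv\tau\pmod 2$. This gives the following property.

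> **(∗)** Consider the rail edges $r_ir_{i+1}$ and $r'_{i+\tau}r'_{i+\tau+1}$ between two consecutive non-wrapping rungs. If the test passes, exactly one of them is used. If it fails, both are used for one parity of $i$, and neither is used for the other parity.

**Lemma 7.** *For a yes-instance, $\operatorname{opt}(H)\le n_H+\bigl(2\eta+\frac9{2T}\bigr)\mu$.*

*Proof.* Let the assignment $x$ satisfy at least $(1-\eta)s$ constraints. Put $\sigma_o=x_{v(o)}+b_o$ in the satisfied constraints and $\sigma_o=0$ in the others. This is a labeling. Every failing test has an end in an unsatisfied constraint, so at most $2Dk\cdot\eta s=2\eta\Lambda$ tests fail.

Let $F$ consist of all rungs together with state $\sigma_o$ of each wire $o$. Every interior vertex of a wire or rung has degree 2 in $F$. The original vertices of $\Gamma_j$ have even degree because the states form a word of $\mathcal C$. So $F$ is even, and $u(F)\le2ks/3\le\Lambda$.

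There are $(2D+1)ks\le3\Lambda$ wire edges outside the rails, and at most $\Lambda$ wrapping rungs. At most $4\Lambda$ cycles of $F$ use any of these. Every other cycle lies in a single ladder. If $i$ is the least index of a rung on such a cycle, then the cycle contains both rail edges named in (∗), so the test fails. A ladder contains at most $T$ such cycles, since each uses at least two rungs.

Thus $\nu(F)\le4\Lambda+2\eta T\Lambda$. Lemma 2 gives $\operatorname{opt}(H)\le n_H+9\Lambda+4\eta T\Lambda$, and the claim follows from (3). ∎

**Lemma 8.** *For a no-instance, $\operatorname{opt}(H)\ge n_H-2+2(T-1)\gamma'\Lambda$.*

*Proof.* Let $F$ be any even set. It contains all or none of the edges of each rung. If it omits $z$ rungs, then $u(F)\ge zL$. Call a constraint *damaged* if an omitted rung ends on one of its wires. At most $2z$ constraints are damaged.

In an undamaged constraint $j$, every interior wire vertex has its rung in $F$, and hence has exactly one wire edge in $F$. Each wire of $j$ is therefore in one of the two states. These states form a word of $\mathcal C$, because $F$ is even at the original vertices of $\Gamma_j$. We complete them to a labeling by giving every damaged constraint the zero word.

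By (2), at least $\gamma'\Lambda$ tests fail. At most $4Dkz$ tests have an end in a damaged constraint. For every other failing test, (∗) gives a cycle of $F$ through rungs $i$ and $i+1$ for each $i\in\{1,\dots,2T-2\}$ of the appropriate parity. These are $T-1$ cycles per test. By the choice of $L$,
$$u(F)+2\nu(F)\ge zL+2(T-1)(\gamma'\Lambda-4Dkz)\ge2(T-1)\gamma'\Lambda.$$
Now apply Lemma 2. ∎

Given $\varepsilon>0$, first choose $k$ and $\lambda$ so that $\gamma'>\gamma-\varepsilon/2$. Then choose $\eta$ small and $T$ large, so that
$$2\eta+\frac9{2T}\le\varepsilon\qquad\text{and}\qquad\frac{2(T-1)\gamma'-2}{2T+1}\ge\gamma-\varepsilon.$$
All parameters, including $D$ and $L$, depend only on $\varepsilon$. The reduction therefore runs in polynomial time. Lemmas 7 and 8 and the bounds (3) now give our main hardness result.

**Theorem 9.** *For every $0<\varepsilon<\gamma/2$ there is a constant $C\ge1$ for which the following problem is NP-hard. The input is a connected simple graph $H$ with all degrees in $\{2,3\}$ and with $n_H\le C\mu(H)$ vertices. The task is to distinguish*
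$$\operatorname{opt}(H)\le n_H+\varepsilon\mu(H)\qquad\text{from}\qquad\operatorname{opt}(H)\ge n_H+(\gamma-\varepsilon)\mu(H).$$

### 5.2 Reduction to Power Law Graphic TSP

Hard instances have been embedded into PLGs in [FPP08] and [GHK15]. Here the host graph must be simple and connected, and the instance must be allowed to use almost all of its cyclomatic number. The next lemma completes a partial graph to such a host. Its use of degree sequences without gaps is a variant of a criterion in [BHJW12].

**Lemma 10.** *Let $X$ and $W$ be disjoint sets, and let $\Delta\ge3$. Give each $x\in X$ an integer demand $1\le a_x\le B$, and each $w\in W$ an integer $2\le d_w\le\Delta$. Suppose that:*

- *every value $3,\dots,\Delta$ occurs among the $d_w$, and at least $3\Delta$ of the $d_w$ are at least 3;*
- *the slack $R=\sum_w(d_w-2)-\sum_xa_x$ is even;*
- *either $B=1$ and $R\ge0$, or $R\ge|W|+B\Delta$.*

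*Then one can construct in polynomial time a simple graph on $X\cup W$ with degrees $a_x$ and $d_w$, in which $X$ is independent and $W$ induces a Hamiltonian graph.*

*Proof.* Start with residuals $r_w=d_w-2$. For each $x$ in turn, join $x$ to the $a_x$ vertices of largest residual, and decrease these residuals by one. The sum of the residuals never falls below $R$.

In the case $B=1$, $R\ge0$, only positive residuals are decreased. In the other case, at least $B$ residuals exceed 1 at every step, so only residuals exceeding 1 are decreased. In both cases, the set of positive residual values always has the form $\{1,\dots,r\}$, possibly empty.

We claim that the final residuals, whose sum $R$ is even, are the degrees of a simple graph. If a residual 1 was ever decreased, then all final residuals are 0 or 1, and a matching realizes them. Otherwise the positive residuals form a sequence $r_1\ge\dots\ge r_N$ without gaps, with $N\ge3\Delta\ge3r_1$. We check the Erdős–Gallai inequalities
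$$\sum_{i\le t}r_i\le t(t-1)+\sum_{i>t}\min\{r_i,t\}.$$

Suppose that $r_t\ge t$. As there are no gaps, the left side is at most $tr_t+\binom t2$. The entries after position $t$ include the values $1,\dots,r_t-1$, which contribute $\binom t2+t(r_t-t)$ to the right side. There are $N-t-r_t+1\ge t$ further entries after position $t$, each contributing at least 1. So the right side is at least $tr_t+\binom t2$.

Suppose that $r_t<t$. Passing from $t-1$ to $t$ adds $r_t$ to the left side and $2(t-1)-r_t\ge r_t$ to the right side. The inequality follows by induction, and the claim is proved.

Realize the residuals by the Havel–Hakimi algorithm. The complement of this graph on $W$ has minimum degree at least $|W|-\Delta\ge|W|/2$. By Dirac's theorem it has a Hamiltonian cycle, which can be found in polynomial time. Adding this cycle gives the required degrees. ∎

**Lemma 11.** *Fix $\beta>1$, and let $\alpha$ be admissible and sufficiently large. Let $H$ be connected and simple, with all degrees in $\{2,3\}$, with $n_H<y_3$ and with $\mu(H)<\mu_\alpha$. Then one can construct in time polynomial in $e^\alpha$ a connected simple $(\alpha,\beta)$-PLG $G$ with*
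$$\operatorname{opt}(G)=n+y_1+2+\bigl(\operatorname{opt}(H)-n_H\bigr).$$
*Every tour of $G$ restricts to a tour of $H$ whose additive error is no larger.*

*Proof.* Choose a vertex $z$ of $H$, which will receive one more edge. Identify the vertices of $H$ with vertices of the corresponding degrees in the power law sequence. Let $X$ consist of $z$ and the $y_1$ leaves, all with demand 1. Let $W$ consist of the non-leaves outside $H$.

The set $W$ contains a vertex of degree 3, at least $y_4-1\ge3\Delta$ vertices of degree 4, and all vertices of larger degree. The slack is
$$R=\bigl[(2\mu_\alpha-2)-(2\mu(H)-1)+y_1\bigr]-(y_1+1)=2\bigl(\mu_\alpha-\mu(H)-1\bigr)\ge0.$$
Apply Lemma 10 and add the edges of $H$.

The resulting graph consists of $H$, a Hamiltonian graph on $W$, and $y_1+1$ bridges. Every tour splits into a tour of $H$, a tour of $G[W]$ and at least two traversals of each bridge. Conversely, any such pieces combine to a tour. Hence $\operatorname{opt}(G)=\operatorname{opt}(H)+|W|+2(y_1+1)$, where $|W|=n-y_1-n_H$. Both claims follow. ∎

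Now let $H$ be an instance from Theorem 9, with parameter $\varepsilon'$ and constant $C$. We may assume that $H$ is large, since small instances can be solved exactly. Let $\beta<\beta^*$ be so close to $\beta^*$ that $\kappa(\beta)<1/(27C)$. Then $\delta=\delta(\beta)<1$.

By Lemma 1, choose an admissible $\alpha$ with
$$A=(1+\varepsilon'+o(1))\,\mu(H)/\kappa(\beta).$$
Then $\mu_\alpha>\mu(H)$ and $y_3\ge A/27-1>C\mu(H)\ge n_H$, so Lemma 11 applies. Moreover,
$$n+y_1+2=(1+\varepsilon'+o(1))\,\mu(H)/\delta.$$
The bounds on $\operatorname{opt}(G)$ in the two cases of Theorem 9 therefore have ratio
$$1+\frac{(\gamma-2\varepsilon')\,\delta}{1+\varepsilon'+\varepsilon'\delta}-o(1)\;>\;1+(\gamma-3\varepsilon')\,\delta.$$
Taking $\varepsilon'=\varepsilon/3$ proves the following.

**Theorem 12.** *For every $0<\varepsilon<\gamma$ there is a $\beta_\varepsilon\in(2,\beta^*)$ such that, for every rational $\beta\in(\beta_\varepsilon,\beta^*)$, it is NP-hard to approximate Graphic TSP on connected simple $(\alpha,\beta)$-PLGs within $1+(\gamma-\varepsilon)\delta(\beta)$.*

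Since $-\delta'(\beta^*)=0.743\ldots$ and $-\gamma\,\delta'(\beta^*)=0.213\ldots$, Theorems 4 and 12 give the slopes $0.75$ and $0.21$ stated in the abstract.

### 5.3 Exponents Away from the Threshold

For the rest of the range we use two results of Karpinski and Schmied [KS15]. Graphic TSP on subcubic graphs is NP-hard to approximate within any factor below $685/684$. The $(1,2)$-TSP whose edges of length 1 form a subcubic graph is NP-hard to approximate within any factor below $673/672$.

Suppose that Graphic TSP on connected simple PLGs of exponent $\beta$ has an $r$-approximation, and fix $\varepsilon>0$.

**A Bound for $1<\beta<\beta^*$.** Let $H$ be a connected simple subcubic graph. Deleting a leaf lowers the optimum by exactly 2. So we may assume that all degrees are 2 or 3, and also that $H$ is large.

Put $a=\min\{3^{-\beta},2\kappa(\beta)\}$ and choose an admissible $\alpha$ with $A=(1+\varepsilon+o(1))n_H/a$. Then $y_3>n_H$ and $\mu_\alpha>n_H/2+1\ge\mu(H)$, so Lemma 11 gives a PLG $G$. Since $\operatorname{opt}(H)\ge n_H$, an $r$-approximate tour of $G$ yields a tour of $H$ with ratio at most
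$$1+(r-1)\frac{n+y_1+2}{n_H}=1+(r-1)(1+\varepsilon+o(1))\frac{\zeta(\beta)+1}{a}.\tag{4}$$

**A Bound for $1<\beta<2$.** The estimate (4) degenerates as $\beta\to1$, because vertices of degree at most 3 become rare. We therefore also place an instance on the vertices of higher degree.

Let $H$ be a large simple subcubic graph, viewed as a $(1,2)$-TSP instance with optimum $c^*\ge n_H$. Put $\xi=\sum_{i\ge4}i^{-\beta}$, choose an admissible $\alpha$ with $A=(1+\varepsilon+o(1))n_H/\xi$, and let $B=\lceil\alpha\rceil$.

Let $W$ consist of all vertices of degree above $B$ and one vertex of each degree $3,\dots,B$. Then $|W|=o(A)$ and $|W|\ge y_{B+1}\ge3\Delta$. The set $X$ of the remaining vertices has at least $n_H$ members of degree at least 4, and we place $H$ on $n_H$ of them. Each $x\in X$ then lacks between 1 and $B$ edges, and this number is its demand.

The slack is even because $\alpha$ is admissible. It is at least
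$$\sum_{i=3}^\Delta(i-2)-Bn=\Omega(A^{2/\beta}),$$
which exceeds $|W|+B\Delta$. Lemma 10 thus gives a connected simple PLG $G$ in which $G[X]$ is $H$ together with isolated vertices.

We first bound $\operatorname{opt}(G)$. An optimal $(1,2)$-tour partitions $H$ into at most $c^*-n_H+1$ paths. Regard every other vertex of $X$ as a path of length zero. Join both ends of each path to neighbors in $W$, using an edge twice if necessary. Add the Hamiltonian cycle of $W$, and correct the parities by repeating some of its edges. This gives
$$\operatorname{opt}(G)\le c^*+1+2(n-n_H).$$

Conversely, a tour of $G$ of length $\ell$ gives a cyclic order of $X$ whose cost is at most $\ell$ in the $(1,2)$-metric of $G[X]$. Removing a vertex outside $H$ from this order saves at least 2. We obtain a $(1,2)$-tour of $H$ of cost at most $\ell-2(n-n_H)+2|W|$. For $\ell\le r\operatorname{opt}(G)$, its ratio is at most
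$$1+(r-1)\frac{2n-n_H}{n_H}+o(1)=1+(r-1)\frac{2(1+\varepsilon)\zeta(\beta)-\xi}{\xi}+o(1).\tag{5}$$

Letting $\varepsilon\to0$ in (4) and (5) and comparing with [KS15] gives the following bounds.

**Theorem 13.** *Assume P ≠ NP, and let $\beta$ be rational. Then*
$$\rho(\beta)\ge1+\frac{\min\{3^{-\beta},2\kappa(\beta)\}}{684\,(\zeta(\beta)+1)}\qquad\text{for }1<\beta<\beta^*,$$
*and, with $\xi=\sum_{i\ge4}i^{-\beta}$,*
$$\rho(\beta)\ge1+\frac{\xi}{672\,(2\zeta(\beta)-\xi)}\qquad\text{for }1<\beta<2.$$
*Both bounds remain valid when the inputs are restricted to simple graphs.*

**Corollary.** *If P ≠ NP, there are absolute constants $c_1,c_2>0$ such that*
$$c_1(\beta^*-\beta)\le\rho(\beta)-1\le c_2(\beta^*-\beta)$$
*for all rational $1<\beta<\beta^*$.*

*Proof.* Since $\kappa'(\beta^*)<0$, both $\kappa(\beta)$ and $\delta(\beta)$ are $\Theta(\beta^*-\beta)$ on $[2.4,\beta^*)$. On this interval the claim follows from Theorems 4 and 13.

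On $(1,2.4]$ we have $\rho(\beta)\le3/2$, so it suffices to bound $\rho(\beta)$ away from 1. The first bound of Theorem 13 does this on $[3/2,2.4]$. The second does it on $(1,3/2]$, where $\xi\ge1/8$ and $\zeta(\beta)\le\xi+2$. ∎

## 6 Further Research

Unless P = NP, the infimum of the constants $c$ for which additive error $c\mu$ is achievable lies between $\gamma$ and $1$. We do not know its value. Our construction cannot give more than $1/2$, because independent random codewords fail each test with probability at most $1/2$.

Theorem 12 uses very long rungs, so $\beta_\varepsilon$ is very close to $\beta^*$. It remains open whether a comparable constant holds at moderate exponents such as $\beta=2.4$.
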